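# A short proof that the local variation function is that of the tangent space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known sample complexity bounds for nonlinear least squares depend on the variation function of the model class. Trunschke showed that, on shrinking neighborhoods of a locally linearizable point, this function converges to the variation function of the tangent space. He deduced this from two Hausdorff distance estimates in terms of the reach. We prove all three statements directly from the definitions. The limit takes a few lines and needs no assumption on the reach. The two estimates come from one maximization over a ball and one scalar differentiation, with constants at least as good as the original ones.

**AMS subject classifications.** 41A30 · 41A65 · 53A07 · 62J02

## 1 Introduction

This paper is concerned with recovering a function from point values by least squares in a nonlinear model class. Eigel, Schneider and Trunschke [3] bound the number of samples this requires in terms of the *variation function*, a nonlinear analogue of the inverse Christoffel function. For tensor networks it is as large as for the whole ambient space [1]. The main theorem of [1] explains why recovery can nevertheless be cheap near a regular point: there the variation function is essentially that of the tangent space. Our aim is a simpler proof of this theorem, including its quantitative form.

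**Setting.** Let $\rho$ be a probability measure on $Y$, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Y,\rho)$. For a set $A$ of functions define
$$
U(A):=\Big\{\frac{a}{\|a\|}: a\in A\setminus\{0\}\Big\}
\qquad\text{and}\qquad
\mathfrak K_A(y):=\sup_{a\in U(A)}|a(y)|^2 .
$$
Fix a model class $\mathcal M\subseteq L^2(Y,\rho)$, a point $v\in\mathcal M$ and a radius $r_0>0$. The local model classes, centered at the origin, are
$$
\mathcal M_r:=\{u-v: u\in\mathcal M,\ \|u-v\|\le r\},\qquad 0<r\le r_0 .
$$
As in [1, Definition 3.2], they are assumed to lie in a Euclidean space, that is, in a finite-dimensional subspace $E\subseteq L^2(Y,\rho)$. Point values on $E$ refer to fixed representatives of an orthonormal basis $b_1,\dots,b_d$, so that $\mathfrak K_E=b_1^2+\dots+b_d^2$.

The class $\mathcal M$ is *locally linearizable* in $v$ if, for all small radii, the local model class is an embedded differentiable manifold of positive reach, with boundary only on the bounding sphere. Let $r_0$ be such a radius, $R$ the reach of $\mathcal M_{r_0}$ and $T$ the tangent space of $\mathcal M$ at $v$. Theorem 3.7, Theorem 3.9 and Corollary 3.10 of [1] state that, for $r\le\min\{r_0,R\}$,
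$$
d_{\mathrm H}\big(\mathcal M_r,\,T\cap B(0,r)\big)\le\frac{r^2}{2R},
\qquad
d_{\mathrm H}\big(U(\mathcal M_r),\,U(T)\big)\le\frac rR,
$$
and that
$$
\mathfrak K^{\mathrm{loc}}_{\mathcal M,v}:=\lim_{r\to0}\mathfrak K_{\mathcal M_r}=\mathfrak K_T .
$$

In [1] and in its sequel [2], each of these statements is deduced from the one before, and the last step also needs continuity of the variation function with respect to the Hausdorff distance. We show that this chain is unnecessary. Every tangent direction is already a limit of secant directions in $\mathcal M_r$, for each fixed $r$. This settles one half of the second and of the third statement, and an orthogonal projection settles the other half. The first statement then stands alone, and we prove it by differentiating the distance to the manifold along a tangent ray. No result from [1, 2] or from the theory of sets of positive reach is assumed.

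**Structure.** Section 2 collects the facts on secants that we need, among them Federer's inequality. Section 3 contains the three statements, and Section 4 compares the argument with earlier ones. The two proofs that take more than a few lines are in Appendices A and B.

**Notation.** $B(x,r)$ is the closed ball in $E$, and $\operatorname{cl}(A)$ is the closure of $A$. The Hausdorff distance is
$$
d_{\mathrm H}(A,A'):=\max\Big\{\sup_{a\in A}\operatorname{dist}(a,A'),\ \sup_{a'\in A'}\operatorname{dist}(a',A)\Big\}.
$$
We write $P$ for the orthogonal projection onto $T$, and $T^\perp$ for the orthogonal complement of $T$ in $E$. For a weight function $w\ge0$, the space $\mathcal V_{w,\infty}$ consists of the $f\in L^2(Y,\rho)$ for which $\|f\|_{w,\infty}:=\operatorname{ess\,sup}\sqrt w\,|f|$ is finite. We set $1/\infty:=0$ and $\sup\emptyset:=0$.

## 2 Bounds for secants

We need only a weak form of the manifold assumption.

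**Definition 2.1.** A set $A\subseteq E$ is a *manifold at* $p\in A$ if there is a homeomorphism $\varphi$ from an open neighborhood of $0\in\mathbb R^k$ onto a neighborhood of $p$ in $A$, with $\varphi(0)=p$, that is differentiable at $0$ with injective derivative. The tangent space $T_p$ is the range of $\varphi'(0)$.

This definition enters through two properties.

- **(T1)** Every $e\in T_p$ is the velocity $\gamma'(0)$ of a curve $\gamma:(-\varepsilon,\varepsilon)\to A$ with $\gamma(0)=p$.
- **(T2)** $\operatorname{dist}(x-p,T_p)=o(\|x-p\|)$ as $x\to p$ in $A$.

For (T1), take $\gamma(t)=\varphi(t\xi)$ with $\varphi'(0)\xi=e$. For (T2), write $x=\varphi(\xi)$. Then $\xi\to0$ and $x-p=\varphi'(0)\xi+o(|\xi|)$, and injectivity gives $|\xi|=O(\|x-p\|)$.

From now on **we assume that $\mathcal M_{r_0}$ is a manifold at $0$**, with tangent space $T$. This holds whenever $\mathcal M$ is locally linearizable in $v$. We measure how far the secants deviate from $T$ by
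$$
\sigma(r):=\sup_{a\in U(\mathcal M_r)}\|a-Pa\|\in[0,1].
$$

**Lemma 2.2.** *We have $U(T)\subseteq\operatorname{cl}(U(\mathcal M_r))$ for every $r\le r_0$, and $\sigma(r)\to0$ as $r\to0$.*

*Proof.* Let $e\in U(T)$ and take $\gamma$ from (T1). For small $t>0$ we have $\gamma(t)\in\mathcal M_r\setminus\{0\}$, and $\gamma(t)/\|\gamma(t)\|\to e$ as $t\downarrow0$. The second claim is (T2). ∎

The reach serves only to make this convergence quantitative.

**Definition 2.3.** The *reach* $\operatorname{rch}(A)$ is the largest $R\in[0,\infty]$ such that every $z$ with $\operatorname{dist}(z,A)<R$ has exactly one nearest point in $A$.

A set of positive reach is closed, because points at distance zero from it have a nearest point. So if $\mathcal M_{r_0}$ has positive reach, all the sets $\mathcal M_r$ are compact.

**Proposition 2.4** (Federer's inequality, cf. [4, Theorem 4.8(7)])**.** *Let $A\subseteq E$ be compact with $R=\operatorname{rch}(A)>0$, and let $A$ be a manifold at $p$. Then*
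$$
\operatorname{dist}(x-p,T_p)\le\frac{\|x-p\|^2}{2R}\qquad\text{for all }x\in A .
$$
*(Proof in Appendix A.)*

In particular, if $R=\operatorname{rch}(\mathcal M_{r_0})>0$, then
$$
\sigma(r)\le\frac r{2R}. \tag{1}
$$

## 3 Linearization of local model classes

We give the three results in the order of [1], although none of them is used to prove another.

**Theorem 3.1.** *Let $R=\operatorname{rch}(\mathcal M_{r_0})>0$, and let $\mathcal M_{r_0}$ be a manifold at each of its points of norm less than $r_0$. Then, for all $r\le r_0$,*
$$
d_{\mathrm H}\big(\mathcal M_r,\,T\cap B(0,r)\big)\le\frac{r^2}{2R}.
$$
*(Proof in Appendix B.)*

**Remark 3.2.** The restriction $r\le R$ of [1] is not needed. The manifold hypothesis spells out that $r_0$ is one of the small radii in the definition of local linearizability. This is implicit in [1] and cannot be omitted: a segment with midpoint $v$ has infinite reach, and violates the bound once $r$ exceeds half its length. The next two theorems do not need this hypothesis.

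**Theorem 3.3.** *Let $R=\operatorname{rch}(\mathcal M_{r_0})>0$. Then, for all $r\le\min\{r_0,R\}$,*
$$
d_{\mathrm H}\big(U(\mathcal M_r),\,U(T)\big)\le\frac{r}{\sqrt2\,R}.
$$

*Proof.* By Lemma 2.2, every point of $U(T)$ has distance zero from $U(\mathcal M_r)$. Conversely, let $a\in U(\mathcal M_r)$. By (1) we have $\|a-Pa\|\le r/(2R)<1$. Hence $Pa\ne0$ and
$$
\Big\|a-\frac{Pa}{\|Pa\|}\Big\|^2=2-2\|Pa\|\le2-2\|Pa\|^2=2\|a-Pa\|^2\le\frac{r^2}{2R^2}. \qquad ∎
$$

We come to the statement on sample complexity, which makes no assumption on the reach.

**Theorem 3.4.** *For all $r\le r_0$, pointwise on $Y$,*
$$
\sqrt{\mathfrak K_T}\ \le\ \sqrt{\mathfrak K_{\mathcal M_r}}\ \le\ \sqrt{\mathfrak K_T}+\sigma(r)\sqrt{\mathfrak K_{T^\perp}} . \tag{2}
$$
*Consequently $\mathfrak K^{\mathrm{loc}}_{\mathcal M,v}=\mathfrak K_T$. The limit holds pointwise, and in the norm of $\mathcal V_{w^2,\infty}$ if $E\subseteq\mathcal V_{w,\infty}$.*

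*Proof.* Evaluation at $y$ is continuous on $E$, so the first inequality follows from $U(T)\subseteq\operatorname{cl}(U(\mathcal M_r))$. For the second, let $a\in U(\mathcal M_r)$ and use
$$
|a(y)|\le|(Pa)(y)|+|(a-Pa)(y)|,
$$
where $Pa\in T$ has norm at most $1$ and $a-Pa\in T^\perp$ has norm at most $\sigma(r)$. Squaring (2) gives
$$
0\le\mathfrak K_{\mathcal M_r}-\mathfrak K_T\le3\sigma(r)\,\mathfrak K_E .
$$
Both limits follow, because $\sigma(r)\to0$ and $\|\mathfrak K_E\|_{w^2,\infty}\le\sum_j\|b_j\|_{w,\infty}^2$. ∎

If the reach is positive, (1) turns the last display into the rate $\mathfrak K_{\mathcal M_r}-\mathfrak K_T\le\frac{3r}{2R}\mathfrak K_E$. The following example shows that positive reach cannot replace the assumption of a Euclidean ambient space.

**Example 3.5.** Let $Y=(0,1)$ with Lebesgue measure and $w\equiv1$. Choose a smooth $\beta$ with support in $[\frac12,2]$ and $\beta(1)=1$, and set
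$$
\gamma(t)(y):=t+y^{1/4}\beta(t\,y^{-1/4}).
$$
The second derivative in $t$ is dominated by a multiple of $y^{-1/4}\in L^2$. So $\gamma$ is a $C^2$ curve in $L^2$ with $\gamma(0)=0$ and $\gamma'(0)\equiv1$. A short arc $\mathcal M=\gamma([-\varepsilon,\varepsilon])$ is embedded. It has positive reach, since $t\mapsto\|\gamma(t)-z\|^2$ is strictly convex on $[-\varepsilon,\varepsilon]$ for $z$ near the arc. At $v=0$ we have $\mathfrak K_T\equiv1$. But $\gamma(t)(t^4)=2t$ and $\|\gamma(t)\|/t\to1$ as $t\downarrow 0$, so $\liminf_{y\to0}\mathfrak K_{\mathcal M_r}(y)\ge4$ for every $r$. Thus convergence in norm fails.

## 4 Discussion

The proof in [1] uses four ingredients: the fact that tangent balls of radius $R$ avoid the manifold, a theorem on the reach of intersections with balls, three planar constructions (the first taken from [5]), and a series of continuity lemmas for maps between sets. Here the first is replaced by Proposition 2.4, which is proved rather than quoted, and the other three are not needed. We also avoid a delicate step in [1, Appendix C], which assumes that a certain segment in a plane meets $\mathcal M$. In codimension greater than one this requires justification, since a plane may meet the manifold only in isolated points, as happens for the curve $(t,t^2,t^3)$.

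The closest earlier work is the sequel [2], which uses a local version of the reach. The splitting behind the upper bound in (2) is that of [2, Theorem 14], where $r/(2R)$ stands in place of $\sigma(r)$. The lower bound is [2, Theorem 17]. There it is derived from the limit, which still rests on both Hausdorff estimates and the continuity lemmas. We reverse this order, using the familiar fact that unit tangents are limits of unit secants (see, for instance, [6]).

Proposition 2.4 is due to Federer [4], whose proof extends normal segments by solving a differential equation. The intermediate inequality (4) below is also known, as a property of prox-regular sets; see [7, Theorem 15.73] and its use in [8]. The tools in Appendix A are classical. Up to sign and a linear term, $\psi$ is Asplund's function [9], and the perturbation step is a standard way of producing a saddle point from a unique minimizer [10, Chapter VI]. Related extremal arguments occur in the theory of Chebyshev sets [11].

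The harder half of Theorem 3.1 bounds the distance from a tangent vector to the manifold. For smooth manifolds one can bound the second fundamental form by $1/R$ and follow a geodesic [12, 13]. Positive reach, however, gives only $C^{1,1}$ regularity. At that regularity, Lieutier and Wintraecken [14] describe the manifold as a graph over its tangent space, using bounds on the variation of tangent spaces and a covering argument. Rmoutil and Zajíček [8] obtain an asymptotic bound for general prox-regular sets by degree theory. The form recorded in [15] has the constant $1/R$ and is restricted to radii up to $R/3$. Appendix B reaches the constant $1/(2R)$ for all radii without second derivatives, geodesics or degree theory.

## References

1. P. Trunschke, *Convergence bounds for nonlinear least squares and applications to tensor recovery*, arXiv:2108.05237, 2021.
2. P. Trunschke, *Convergence bounds for local least squares approximation*, arXiv:2208.10954, 2022.
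3. M. Eigel, R. Schneider and P. Trunschke, *Convergence bounds for empirical nonlinear least-squares*, arXiv:2001.00639, 2020.
4. H. Federer, *Curvature measures*, Trans. Amer. Math. Soc. 93 (1959), 418–491.
5. J.-D. Boissonnat, F. Chazal and M. Yvinec, *Geometric and Topological Inference*, Cambridge University Press, 2018.
6. M. A. Iwen, B. Schmidt and A. Tavakoli, *On fast Johnson–Lindenstrauss embeddings of compact submanifolds of $\mathbb R^N$ with boundary*, arXiv:2110.04193, 2021.
7. L. Thibault, *Unilateral Variational Analysis in Banach Spaces, Part II*, World Scientific, 2023.
8. M. Rmoutil and L. Zajíček, *Some remarks on prox-regular sets in Hilbert spaces*, arXiv:2612.16616, 2026.
9. E. Asplund, *Čebyšev sets in Hilbert space*, Trans. Amer. Math. Soc. 144 (1969), 235–240.
10. I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, 1976.
11. L. P. Vlasov, *Approximative properties of sets in normed linear spaces*, Russian Math. Surveys 28:6 (1973), 1–66.
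12. P. Niyogi, S. Smale and S. Weinberger, *Finding the homology of submanifolds with high confidence from random samples*, Discrete Comput. Geom. 39 (2008), 419–441.
13. A. Eftekhari and M. B. Wakin, *New analysis of manifold embeddings and signal recovery from compressive measurements*, arXiv:1306.4748, 2013.
14. A. Lieutier and M. Wintraecken, *Manifolds of positive reach, differentiability, tangent variation, and attaining the reach*, arXiv:2412.04906, 2024.
15. E. Arias-Castro and P. A. Chau, *Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting*, arXiv:2011.12478, 2020.

## A Proof of Proposition 2.4

Translate so that $p=0$. Fix $x\in A$, $0<s<R$ and $0<\theta<1$. For $z\in B(0,s)$ and $a\in A$ define
$$
L(z,a):=\|a\|^2+2(z,\theta x-a)
\qquad\text{and}\qquad
\psi(z):=\min_{a\in A}L(z,a).
$$
The difference $L(z,a)-\|z-a\|^2$ does not depend on $a$, and $\operatorname{dist}(z,A)\le s<R$. So the minimum is attained exactly at the nearest point $\pi(z)$ of $z$ in $A$. The map $\pi$ is continuous: $A$ is compact, and if $z_j\to z$, then every accumulation point of $\pi(z_j)$ is a nearest point of $z$.

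Let $z$ maximize the continuous function $\psi$ on $B(0,s)$, and put $a_\theta:=\pi(z)$. For $z'\in B(0,s)$ and $0<h<1$ let $z_h:=(1-h)z+hz'$. Since $L$ is affine in its first argument,
$$
\psi(z)\ge\psi(z_h)=L(z_h,\pi(z_h))\ge(1-h)\,\psi(z)+h\,L(z',\pi(z_h)).
$$
Thus $L(z',\pi(z_h))\le\psi(z)$. Letting $h\to0$ and using $0,x\in A$, we get
$$
L(z',a_\theta)\le\psi(z)\le(1-\theta)L(z,0)+\theta L(z,x)=\theta\|x\|^2. \tag{3}
$$
The maximum of the left side over $z'\in B(0,s)$ is $\|a_\theta\|^2+2s\|\theta x-a_\theta\|$. Hence (3) gives
$$
\Big\|x-\frac{a_\theta}{\theta}\Big\|\le\frac{\|x\|^2}{2s}. \tag{4}
$$
Now let $\theta\to0$. By (4) we have $\|a_\theta\|=O(\theta)$, so $\operatorname{dist}(a_\theta/\theta,T_p)\to0$ by (T2). Therefore $\operatorname{dist}(x,T_p)\le\|x\|^2/(2s)$, and letting $s\to R$ proves the claim. ∎

## B Proof of Theorem 3.1

It suffices to prove two bounds.

1. $\operatorname{dist}(x,T\cap B(0,r))\le r^2/(2R)$ for every $x\in\mathcal M_r$.
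2. $\operatorname{dist}(te,\mathcal M_r)\le t^2/(2R)$ for every $e\in U(T)$ and $0<t\le r$.

**Proof of 1.** The point $Px$ lies in $T\cap B(0,r)$, and $\|x-Px\|\le r^2/(2R)$ by Proposition 2.4.

**Proof of 2.** Define
$$
g(t):=\frac{\operatorname{dist}(te,\mathcal M_r)}{t}=\min_{x\in\mathcal M_r}\Big\|e-\frac xt\Big\|\quad\text{for }0<t\le r,
\qquad g(0):=0 .
$$
This function is continuous on $[0,r]$; at $0$ this follows from (T1). We must show that $g(t)\le t/(2R)$.

Suppose this fails at $t_1$. Then $g(t_1)>\ell(t_1)$ for a line $\ell(t)=\delta+ct$ with $\delta>0$ and $c>1/(2R)$. Since $g(0)<\ell(0)$, there is a last $t\in(0,t_1)$ with $g(t)=\ell(t)$. Let $p\in\mathcal M_r$ be a nearest point of $te$ and put $n:=te-p$. Then $n\neq0$, because $g(t)>0$.

For $s\in[t,t_1]$ we have $\|e-p/s\|\ge g(s)\ge\ell(s)$, with equality at $s=t$. Comparing derivatives at $s=t$ yields
$$
\frac{(n,p)}{\|n\|\,t^2}\ge c>\frac1{2R}. \tag{5}
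$$
In particular $(n,p)>0$, so $\|p\|<\|p+n\|=t\le r$. Thus $\mathcal M_{r_0}$ is a manifold at $p$, and the curves through $p$ given by (T1) stay in $\mathcal M_r$ for small times. Along each of them the distance to $te$ is minimal at $p$, and so $n\perp T_p$. Proposition 2.4, applied to $\mathcal M_{r_0}$ at $p$ with $x=0$, now gives
$$
(n,p)\le\|n\|\operatorname{dist}(p,T_p)\le\|n\|\,\frac{\|p\|^2}{2R}\le\|n\|\,\frac{t^2}{2R}.
$$
This contradicts (5). ∎
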